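# Instance-Optimal Fair Learning in the Multi-objective Contextual Bandit Problem with Similarity Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a problem posed by Turğay, Öner and Tekin: minimize the Pareto regret in a contextual bandit with similarity information while treating the Pareto optimal arms equally. We show that their algorithm can be unfair by any factor. We then propose Fair Pareto Zooming (FPZ), which with high probability is exactly fair to the true Pareto front in every round. Our main result is that FPZ is optimal instance by instance. On every context sequence, its regret is within a constant factor of the regret of every fair learner, including learners that are designed for the given rewards, know the future contexts, and are only approximately fair in total. The comparison needs Gaussian noise, a polynomially small failure probability, a nearly uniform measure on the arms, and a slack of more than a factor three in the Lipschitz bound. We prove that the last three conditions cannot be dropped. As a consequence, on cubes, $(1+d_p)/(2+d_p)$ is the exact regret exponent of fair learning on every such instance whose Pareto zooming dimension $d_p$ is less than the ambient dimension.

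## 1 INTRODUCTION

Recommender systems, radio networks and clinical decision tools choose actions after seeing side information, and they judge the outcome by several criteria. Turğay, Öner and Tekin [1] model this as a contextual bandit with vector rewards whose means are Lipschitz in the context and the arm. They ask the learner to keep its Pareto regret small while being fair to the Pareto optimal arms of each context.

Fairness is essential to this problem. The Pareto regret never exceeds the regret in any one objective, so an unconstrained learner may ignore all objectives but the first. However, the theorems in [1] concern only the regret. Their algorithm, Pareto Contextual Zooming (PCZ), has regret $\tilde O(T^{(1+d_p)/(2+d_p)})$, but it is fair only to its own estimate of the front. Their lower bound uses instances in which all objectives coincide. This leaves open whether a learner can be fair to the true front, and how much regret that takes.

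We answer both questions. Our algorithm, FPZ, draws each arm uniformly from a set that contains the whole Pareto front with high probability. Our main result, Theorem 2, compares it directly with an arbitrary fair learner $\mathcal A$. Suppose that the contexts and arms lie in cubes, the noise is Gaussian, and fairness may fail with probability $1/T$. Then

$$\mathrm E[\mathrm{Reg}_{\mathrm{FPZ}}(T)]\le C\,\mathrm E[\mathrm{Reg}_{\mathcal A}(T)]+1/T$$

for every $T\ge 8$, every context sequence, and every reward function whose Lipschitz constant is at most a fixed fraction $L<1/3$ of the declared bound. The constant $C$ does not depend on the horizon, the contexts or the reward function. The theorem also covers general metric spaces, has a dimension-free form, and bounds the number of errors of every size simultaneously.

This identifies what the Pareto zooming dimension measures. Whenever $d_p$ is below the ambient dimension, it determines the regret exponent of fair learning on that very instance, under worst-case contexts. The price can be large: there are two objectives that can each be optimized with $\tilde O(\sqrt T)$ regret, but for which fairness forces almost linear regret. Conversely, on the instance simulated in [1], the optimal fair regret is $\Theta(\sqrt{T\log T})$, while the bound in [1] is $\tilde O(T^{3/4})$.

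Section 2 reviews related work and Section 3 states the problem. Sections 4 and 5 present and analyze FPZ. Section 6 proves its optimality, and Section 7 concludes. The remaining proofs are in the appendix.

## 2 RELATED WORK

We discuss bandits with similarity information, multi-objective bandits and fair bandits in turn.

The zooming algorithm [2] and its contextual version [3] have regret bounds that depend on the instance. Their lower bounds hold for the worst instance of a given complexity. Potfer and Perchet [4] give finer integral bounds for one objective without contexts. They show that a large set of maximizers lowers the regret, and they match the large-gap part of their bound up to logarithms. Lower bounds for each instance are known for certified Lipschitz optimization [5, 6]. These also need slack in the Lipschitz constant, and they concern the sample complexity of a single objective without contexts.

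Drugan and Nowé [7] introduced the Pareto regret and uniform selection from an optimistic front. The regret is related to the regret in single objectives in [8, 9]. Guan and Xu [9] observe that small Pareto regret can come with poor fairness, and they call for a theory of the latter.

Joseph et al. [10, 11] require that a worse arm is never favored over a better one. Zhang and Wang [12] study this type of requirement for smooth contextual bandits with finitely many arms. These works have one objective. The closest work on fairness over a Pareto front is by Xu [13]. It considers finitely many arms, no contexts and a well separated front, and obtains the optimal $\log T/T$ rate for the divergence between the uniform distribution on the front and the empirical allocation. Table 1 summarizes the comparison.

**Table 1: Comparison with earlier guarantees**

| Algorithm | Multi-objective | Contexts | Metric arm set | Fairness proved | Optimality |
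|---|---|---|---|---|---|
| Contextual Zooming [3] | No | Yes | Yes | No | Worst case |
| PACO [4] | No | No | Yes | No | Large-gap term, up to logarithms |
| PCZ [1] | Yes | Yes | Yes | No | Worst case |
| Top-two sampling [13] | Yes | No | No | Yes | Rate in $T$ |
| FPZ (this paper) | Yes | Yes | Yes | Yes, in each round | Each instance and context sequence |

Several of our tools are borrowed. Elimination by a margin in all objectives appears in [14], elimination localized in the context in [15], and uniform play over the surviving arms in [10]. We use the change of measure of Lai and Robbins [16], with a vector version of the cone-shaped alternatives of [17]. The exchange of sums in Lemma 7 is similar to Lemma 1 of [6]. Theorem 4 uses the second moment method of [18].

## 3 PROBLEM DESCRIPTION

The context set $\mathcal X$ is a metric space and the arm set $\mathcal Y$ is a compact metric space, both of diameter at most 1. We give $\mathcal P:=\mathcal X\times\mathcal Y$ the product distance $D:=\max\{D_{\mathcal X},D_{\mathcal Y}\}$.

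The contexts $x_1,\dots,x_T$ are arbitrary and fixed in advance. In round $t$ the learner sees $x_t$ and chooses a distribution $\pi_t$ on $\mathcal Y$, using its observations and its own randomness. It draws $y_t\sim\pi_t$ and observes $\mu(x_t,y_t)+\xi_t\in\mathbb R^{d_r}$. Each coordinate of the noise $\xi_t$ is 1-sub-Gaussian given the past and $y_t$. Let $\mathrm{Lip}(L)$ be the set of reward functions whose coordinates $\mu^i$ are all $L$-Lipschitz with respect to $D$.

**Assumption 1.** $\mu\in\mathrm{Lip}(1)$.

Only the lower bounds use the next assumption.

**Assumption 2.** The noise vectors are i.i.d., with a law that does not depend on $\mu$. Moreover, $\xi_t=Z_t\mathbf 1+W_t$, where $Z_t\sim N(0,\sigma^2)$ is independent of $W_t$ and $\sigma>0$.

Independent standard Gaussian coordinates satisfy this with $\sigma^2=1/d_r$. A common standard Gaussian noise satisfies it with $\sigma=1$.

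**Definition 1.** An arm *dominates* another if it is at least as good in every objective and better in one. The *Pareto front* $\mathcal O(x)$ is the set of undominated arms at $x$. The *gap* of $(x,y)$ is

$$\Delta(x,y):=\max_{y'}\min_i\big(\mu^i(x,y')-\mu^i(x,y)\big).$$

This is the Pareto suboptimality gap of [1]. Pareto optimal arms have gap zero, and so does any $y'$ that attains the maximum. For $\mu\in\mathrm{Lip}(L)$, the definition gives

$$0\le\Delta\le L,\qquad |\Delta(z)-\Delta(z')|\le 2L\,D(z,z').\tag{1}$$

The number of errors larger than $\epsilon$ and the Pareto regret are

$$\mathrm{Err}(\epsilon):=\#\{t:\Delta(x_t,y_t)>\epsilon\},\qquad \mathrm{Reg}(T):=\sum_{t=1}^T\Delta(x_t,y_t)=\int_0^1\mathrm{Err}(\epsilon)\,d\epsilon .$$

As in [1], $N_r$ is the largest size of a subset of $\{\Delta\le12r\}$ with pairwise distances at least $r$. We put $d_p:=\limsup_{r\to0}\log N_r/\log(1/r)$. This is the Pareto zooming dimension of [1], with the infimum taken over its constant.

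Equal treatment refers to a probability measure $\nu$ on $\mathcal Y$ with full support, such as normalized volume or counting measure.

**Definition 2 (Fairness).**

(i) A run is *exactly fair* if in every round $\pi_t=\nu(\cdot\mid S_t)$ for some set $S_t\supseteq\mathcal O(x_t)$.

(ii) Let $\Pi_x:=\sum_{t:x_t=x}\pi_t$ and $\Gamma\ge1$. A run is *$\Gamma$-fair* if, for all $x$ and all Borel sets $A\subseteq\mathcal O(x)$ and $A'\subseteq\mathcal Y$,

$$\Pi_x(A')\,\nu(A)\le\Gamma\,\Pi_x(A)\,\nu(A').$$

(iii) A learner is *$(\Gamma,\delta)$-fair on $\mathrm{Lip}(K)$* if, for every $\mu\in\mathrm{Lip}(K)$, its run is $\Gamma$-fair with probability at least $1-\delta$.

FPZ will satisfy (i), which implies (ii) with $\Gamma=1$. Its competitors need only satisfy (iii), and only for the given horizon, contexts and noise law.

Condition (ii) says that by round $T$ no part of the front has received less than $1/\Gamma$ times the share of any other set, relative to size. The set $A'$ is arbitrary because otherwise a learner that avoids the front would count as fair. Since $\pi_t$ may be a point mass, learners that balance the counts of finitely many arms are included.

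PCZ does not satisfy even the weak requirement, as we show in Appendix D.

**Proposition 1.** For every $\Gamma$ there is an instance with one context, two objectives and finitely many equally weighted arms with the following property. For all large $T$, the run of PCZ with $\delta=1/T$ is $\Gamma$-fair with probability at most $1/T$.

Finally, we describe the geometry of the spaces.

**Definition 3.** Let $v(r)$ and $V(r)$ be the infimum and supremum of the $\nu$-mass of a closed $r$-ball in $\mathcal Y$. Let $\kappa:=\sup_rV(r)/v(r)$. Let $\mathrm{cov}(R,r)$ be the least number such that every closed $R$-ball in $\mathcal X$ is covered by that many sets of diameter at most $2r$. Put

$$\Xi(\lambda):=\sup\Big\{\mathrm{cov}(R,r)\,\frac{V(R)}{v(r)}\ :\ r>0,\ R\le\min\{\lambda r,1/2\}\Big\}.$$

Compactness gives $v(r)>0$. For every context space, $\Xi(1)\le\kappa$. Spheres, tori, Hamming cubes and discrete arm sets with their uniform measures have $\kappa=1$. For unit cubes of dimensions $d_x$ and $d_y$ with the sup norm and Lebesgue measure, $\Xi(\lambda)\le(2\lambda)^{d_x+d_y}$ for $\lambda\ge1$.

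## 4 THE LEARNING ALGORITHM

The pseudo-code of FPZ is given in Algorithm 1. It uses the parameters

$$r_j:=2^{-j},\qquad \Lambda:=\lceil\log(3d_rT^4/\delta)\rceil,\qquad n_j:=2\Lambda/r_j^2,\qquad v_j:=v(r_j/4).$$

For $j\ge1$, let $\mathcal B_j$ be the Voronoi partition of $\mathcal Y$ given by a maximal set of arms with pairwise distances greater than $r_j/2$. Each cell has diameter at most $r_j$. Each cell also contains a ball of radius $r_j/4$, so its mass is at least $v_j$.

> **Algorithm 1: Fair Pareto Zooming**
>
> Input: $(\mathcal P,D)$, $\nu$, $T$, $\delta$. For $t=1,\dots,T$:
>
> 1. Observe $x_t$. For $j\ge1$, let $I_j(t):=\{s<t:D_{\mathcal X}(x_s,x_t)\le r_j\}$ and $e_j(t):=\sum_{s\in I_j(t):\,j_s<j}w_s$.
> 2. Let the *level* $j_t$ be the largest $j$ with $e_j(t)\ge3n_j/v_j$, or 0 if there is none.
> 3. If $j:=j_t\ge1$, call $B\in\mathcal B_j$ *ready* if $y_s\in B$ for at least $n_j$ rounds $s\in I_j(t)$. Let $\hat\mu_B$ be the average reward of the first $n_j$ of them.
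> 4. Let $S_t$ be the union of the ready cells $B$ for which no ready cell $B'$ has $\hat\mu^i_{B'}>\hat\mu^i_B+6r_j$ for all $i$. If $j_t=0$ or no cell is ready, let $S_t:=\mathcal Y$.
> 5. Draw $y_t\sim\nu(\cdot\mid S_t)$, observe the reward, and set $w_t:=1/\nu(S_t)$.

We call $w_t$ the *exposure* of round $t$. It is the density with which every surviving arm is sampled. FPZ does not partition the context space. It zooms in when the total exposure near the current context is large enough, because by then all near-optimal cells have been sampled enough. A cell that is still not ready must have been excluded at a nearby context, so it is safe to drop.

A ready cell with the largest first coordinate always survives. Hence $w_s\le1/v_j$ whenever $j_s<j$, so $e_j(t)\le T/v_j$. Therefore only levels with $3n_j\le T$ can be reached, and step 2 is well defined.

## 5 REGRET ANALYSIS

In this section we show that FPZ is exactly fair and that it retains the zooming bound of PCZ. Let $G$ be the event that the following hold for all $t\le T$, all $j\ge 1$ with $n_j\le T$, and all $B\in\mathcal B_j$.

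- (a) If $\sum_{s\in I_j(t)}\pi_s(B)\ge3n_j$, then $y_s\in B$ for at least $n_j$ rounds $s\in I_j(t)$.
- (b) If there are $n_j$ such rounds, the average noise of the first $n_j$ is at most $r_j$ in absolute value in every objective.

The first lemma is proved in Appendix A.

**Lemma 1.** $\Pr(G)\ge1-\delta/T$.

**Lemma 2.** On $G$, in every round $t$,

$$\{y:\Delta(x_t,y)\le2r_{j_t}\}\subseteq S_t\subseteq\{y:\Delta(x_t,y)\le10r_{j_t}\}.$$

*Proof.* We use induction on $t$. The claim is trivial if $j_t=0$, so let $j:=j_t\ge1$. By (b) and Assumption 1,

$$|\hat\mu^i_B-\mu^i(x_t,y)|\le2r_j\quad\text{for all ready } B,\ y\in B \text{ and } i.\tag{2}$$

Let $\Delta(x_t,y)\le2r_j$ and let $B$ be the cell of $y$. Take $s\in I_j(t)$ with $j_s<j$. By (1), every $y'\in B$ has $\Delta(x_s,y')\le4r_j\le2r_{j_s}$, so $B\subseteq S_s$ by induction. Thus $\sum_{s\in I_j(t)}\pi_s(B)\ge\nu(B)e_j(t)\ge3n_j$, and $B$ is ready by (a). If step 4 removed $B$, then (2) would give $\Delta(x_t,y)>2r_j$. Hence $y\in S_t$.

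Now let $\Delta(x_t,y)>10r_j$, and let $y'$ attain the maximum in Definition 1. Since $y'$ has gap zero, its cell is ready by the previous paragraph. The cell of $y$ is either not ready or, by (2), removed by the cell of $y'$. Hence $y\notin S_t$. ∎

**Lemma 3.** If $j\ge1$ and $U\subseteq\mathcal X$ has diameter at most $r_j$, then

$$\sum_{t:\,x_t\in U,\ j_t<j}w_t\le\frac{8\Lambda}{r_j^2v_j}.$$

Moreover, $j_t$ is nondecreasing along the rounds that share a context.

*Proof.* Let $t$ be the last round in the sum. All earlier terms are counted in $e_j(t)$, which is less than $3n_j/v_j$ because $j_t<j$. The last term is at most $1/v_j$, so the sum is at most $4n_j/v_j$. The second claim holds because every $e_j(t)$ is nondecreasing along such rounds. ∎

**Theorem 1.** Under Assumption 1, the run of FPZ is exactly fair with probability at least $1-\delta$. Moreover, for every $\bar r\in(0,1]$,

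$$\mathrm E[\mathrm{Reg}_{\mathrm{FPZ}}(T)]\le12\bar rT+384\,\Xi(8)\,\Lambda\sum_{r=2^{-i}\in[\bar r,1]}\frac{N_r}{r}+\delta.$$

*Proof.* Fairness follows from Lemmas 1 and 2. For the regret, fix a dyadic $r\le1/8$ and let $r_j=r/2$. The set $\{6r<\Delta\le12r\}$ is covered by $N_r$ balls of radius $r$. On $G$, it can be played only in rounds with $j_t<j$. By Lemma 3, its part in each ball receives total probability at most

$$\mathrm{cov}(r,r/8)\,V(r)\,\frac{8\Lambda}{r_j^2v_j}\le\frac{32\,\Xi(8)\Lambda}{r^2}.$$

Multiply by $12rN_r$ and sum over $r\ge\bar r$. The remaining gaps contribute at most $12\bar rT$, and the complement of $G$ contributes at most $\delta$. ∎

## 6 LOWER BOUND

We now bound the regret of any fair learner from below by the regret of FPZ. Fix the contexts, an instance $\mu\in\mathrm{Lip}(L)$ with $L\le1$, and numbers $K>3L$ and $\delta\le1/8$. Let Assumption 2 hold, and let $\mathcal A$ be $(\Gamma,\delta)$-fair on $\mathrm{Lip}(K)$. Put

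$$\theta:=1-\frac{3L}{K},\qquad \ell:=K-L,\qquad b:=\frac{\sigma^2}4\log\frac1{4\delta}.$$

For $z\in\mathcal P$ with $\Delta(z)>0$, let $Q(z)$ be the closed ball around $z$ of radius $(1+\theta)\Delta(z)/\ell$. We have $\ell\ge2K/3$ and $2L\le(1-\theta)\ell$. So by (1), every $z'\in Q(z)$ satisfies

$$\theta^2\Delta(z)\le\Delta(z')\le2\Delta(z),\qquad D(z,z')\le\min\{3\Delta(z)/K,\ 1/2\}.\tag{3}$$

Consider a run of $\mathcal A$. Let $q(z)$ be the number of its rounds in $Q(z)$. Let $p_x$ be a finite, jointly measurable density of the absolutely continuous part of $\Pi_x$. Let $p_x^*\le\infty$ be the least number with $\Pi_x\le p_x^*\nu$, taken to be $\infty$ if there is none. We call $z=(x,y)$

- *served* if $p_x(y)\ge p_x^*/\Gamma$, and
- *tested* if $q(z)>b/\Delta(z)^2$.

In a $\Gamma$-fair run, almost every arm of $\mathcal O(x)$ is served. Indeed, if $\nu(\mathcal O(x))>0$, then Definition 2 gives $p_x^*<\infty$ and $\Pi_x(A)\ge\nu(A)p_x^*/\Gamma$ for all $A\subseteq\mathcal O(x)$.

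We first show that $\mathcal A$ must serve or test each suboptimal pair. We then show that either choice costs it as much as FPZ pays.

**Lemma 4.** Let $\Delta(x,y_0)>0$. There are a function $\varphi\ge0$ on $\mathcal P$ and an open set $U\ni y_0$ such that $\mu':=\mu+\varphi\mathbf 1\in\mathrm{Lip}(K)$ and, for every $y\in U$:

- (i) $y$ is Pareto optimal at $x$ under $\mu'$;
- (ii) $\varphi\le2\Delta(x,y)$ everywhere, and $\varphi=0$ outside $Q(x,y)$.

*Proof.* Let $z_0:=(x,y_0)$ and $g:=\Delta(z_0)$, and let $\bar\mu$ be the average of the coordinates of $\mu$. Let $\varphi(z)$ be the positive part of

$$\min\big\{(1+\theta/4)g+\bar\mu(z_0)-\bar\mu(z),\ \ (1+\theta/2)g-\ell D(z,z_0)\big\}.$$

This function is $\ell$-Lipschitz, so $\mu'\in\mathrm{Lip}(K)$. The second term and the continuity of $\Delta$ give (ii) for $y$ near $y_0$. At $z_0$, the first term is strictly less than the second and strictly greater than the gap. Choose $U$ so small that this also holds at $(x,y)$ for all $y\in U$.

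Let $y\in U$. Since $\varphi(x,y)>\Delta(x,y)$, an arm $y'$ with $\varphi(x,y')=0$ is worse than $y$ in some objective under $\mu'$. For an arm with $\varphi(x,y')>0$, the average of the coordinates of $\mu'$ is at most $(1+\theta/4)g+\bar\mu(z_0)$, and $y$ attains this value. In neither case does $y'$ dominate $y$. ∎

**Lemma 5.** For every context $x$ in the sequence and almost every $y$ with $\Delta(x,y)>0$, the pair $(x,y)$ is served or tested with probability at least $1/2$.

*Proof.* Countably many sets $U$ from Lemma 4 cover these arms, so it suffices to treat one of them. Let $P$ and $P'$ be the laws of the run under $\mu$ and $\mu'$, with the variables $W_t$ included. Let $F$ be the event that $(x,y)$ is neither served nor tested, where gaps always refer to $\mu$. Fairness under $\mu'$ and Fubini's theorem give $P'(F)\le\delta$ for almost every $y\in U$.

Write $\varphi_t:=\varphi(x_t,y_t)$, and let $Z_t$ be the Gaussian noise under $P'$. Then

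$$\Big(\frac{dP}{dP'}\Big)^2=\exp\Big(\sum_t\frac{\varphi_t^2}{\sigma^2}\Big)\exp\Big(-\sum_t\frac{2\varphi_tZ_t+2\varphi_t^2}{\sigma^2}\Big).$$

The second factor is an exponential martingale with $P'$-mean one. On $F$, Lemma 4(ii) gives $\sum_t\varphi_t^2\le4\Delta(x,y)^2q(x,y)\le4b$. By the Cauchy–Schwarz inequality, $P(F)^2\le\delta e^{4b/\sigma^2}=1/4$. ∎

Fix $\epsilon\ge0$ and a run of FPZ in $G$. From now on $S_t$, $w_t$ and $j_t$ refer to this run, while $\Pi_x$ refers to $\mathcal A$. Define a measure on $\mathcal P$ by

$$\omega(F):=\sum_tw_t\,\nu\{y\in S_t:\ \Delta(x_t,y)>\epsilon,\ (x_t,y)\in F\}.$$

Thus $\omega(\mathcal P)$ is the total probability that FPZ assigns to errors larger than $\epsilon$.

**Lemma 6.** For every run of $\mathcal A$,

$$\omega(\text{served pairs})\le4\Gamma\sum_x\Pi_x\{y:\Delta(x,y)>\epsilon/5\}.$$

*Proof.* Fix a context $x$ that occurs $T_x$ times. We may assume $p_x^*<\infty$, since otherwise no pair at $x$ is served. Call a round with context $x$ *early* if the total exposure at $x$, up to and including that round, is at most $2p_x^*$. The early rounds contribute at most

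$$2p_x^*\,\nu\{y:(x,y)\text{ is served},\ \Delta(x,y)>\epsilon\}\le2\Gamma\,\Pi_x\{y:\Delta(x,y)>\epsilon\}.$$

Suppose that some round at $x$ is not early, and let $\tau$ be the first one. If $10r_{j_\tau}\le\epsilon$, the rounds at $x$ from $\tau$ on contribute nothing, by Lemmas 2 and 3.

Otherwise, the same lemmas show that $A:=\{y:\Delta(x,y)\le\epsilon/5\}$ is contained in $S_t$ for all $t\le\tau$ with $x_t=x$. Then

$$2\Pi_x(A)\le2p_x^*\nu(A)\le\sum_{t\le\tau:\,x_t=x}w_t\nu(A)\le T_x.$$

So $\mathcal A$ puts at least half of its allocation at $x$ outside $A$. The rounds that are not early contribute at most $T_x\le2\Pi_x(\mathcal Y\setminus A)$. Adding the two contributions and summing over $x$ proves the claim. ∎

**Lemma 7.** Let $J:=3+2\log_2(1/\theta)$. For every run of $\mathcal A$,

$$\omega(\text{tested pairs})\le\frac{3200\,J\,\Lambda\,\Xi(240/K)}{b}\,\mathrm{Err}_{\mathcal A}(\theta^2\epsilon).$$

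*Proof.* Let $z_1,\dots,z_T$ be the pairs played by $\mathcal A$. By the definition of a tested pair,

$$\omega(\text{tested pairs})\le\frac1b\int\Delta(z)^2q(z)\,\omega(dz)=\frac1b\sum_s\int_{\{z:\,z_s\in Q(z)\}}\Delta(z)^2\,\omega(dz).$$

By (3), the $s$th integral vanishes unless $\Delta(z_s)>\theta^2\epsilon$. Also by (3), its domain meets at most $J$ of the layers $\{10r_j<\Delta\le20r_j\}$, $j\ge4$.

In layer $j$, the domain lies within distance $R:=\min\{60r_j/K,1/2\}$ of $z_s$. By Lemma 2, only rounds with $j_t<j$ put mass on this layer. By Lemma 3, the layer contributes at most

$$(20r_j)^2\,\mathrm{cov}(R,r_j/4)\,V(R)\,\frac{8\Lambda}{r_j^2v_j}\le3200\,\Lambda\,\Xi(240/K).$$

Summing over the layers and over $s$ proves the claim. ∎

We can now prove the main result.

**Theorem 2 (Instance optimality).** Let Assumption 2 hold, and let $L\le1$, $K>3L$, $\theta=1-3L/K$ and $\delta\le1/8$. Take any $\mu\in\mathrm{Lip}(L)$, any context sequence, and any learner $\mathcal A$ that is $(\Gamma,\delta)$-fair on $\mathrm{Lip}(K)$. Then, for all $\epsilon\ge0$,

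$$\mathrm E[\mathrm{Err}_{\mathrm{FPZ}}(\epsilon)]\le\rho\,\mathrm E[\mathrm{Err}_{\mathcal A}(\theta^2\epsilon/5)]+\delta,$$

and consequently

$$\mathrm E[\mathrm{Reg}_{\mathrm{FPZ}}(T)]\le5\theta^{-2}\rho\,\mathrm E[\mathrm{Reg}_{\mathcal A}(T)]+\delta.$$

Here, for an absolute constant $C$,

$$\rho:=8\Gamma+C\log(2/\theta)\,\frac{\Xi(240/K)}{\sigma^2}\cdot\frac{\log(d_rT/\delta)}{\log(1/\delta)}.$$

*Proof.* Keep the run of FPZ fixed and take expectations over the run of $\mathcal A$. By Lemma 5 and Fubini's theorem,

$$\tfrac12\,\omega(\mathcal P)\le\mathrm E[\omega(\text{served pairs})]+\mathrm E[\omega(\text{tested pairs})].$$

The sum in Lemma 6 has expectation $\mathrm E[\mathrm{Err}_{\mathcal A}(\epsilon/5)]$. Also $b\ge\sigma^2\log(1/\delta)/12$. So Lemmas 6 and 7 give $\omega(\mathcal P)\le\rho\,\mathrm E[\mathrm{Err}_{\mathcal A}(\theta^2\epsilon/5)]$ for every run of FPZ in $G$.

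Outside $G$ we have $\omega(\mathcal P)\le T$. Since $\mathrm E[\omega(\mathcal P)]=\mathrm E[\mathrm{Err}_{\mathrm{FPZ}}(\epsilon)]$, Lemma 1 gives the first claim. Integrating over $\epsilon\in[0,1]$ gives the second. ∎

FPZ does not know $L$, $K$, $\Gamma$ or $\sigma$. Taking $K=1$ and $K=240$ gives the following two forms of the theorem.

**Corollary 1.** Let Assumption 2 hold, with $\delta=1/T$ and $T\ge\max\{8,d_r\}$. Up to an additive $1/T$, the following hold on every context sequence.

- (i) On every $\mu\in\mathrm{Lip}(L)$ with $L<1/3$, the expected regret of FPZ is at most $C_L(\Gamma+\Xi(240)/\sigma^2)$ times that of any learner that is $(\Gamma,\delta)$-fair on $\mathrm{Lip}(1)$. FPZ is itself such a learner.
- (ii) On every $\mu\in\mathrm{Lip}(1)$, it is at most $C(\Gamma+\kappa/\sigma^2)$ times that of any learner that is $(\Gamma,\delta)$-fair on $\mathrm{Lip}(240)$. Here $C$ is absolute, and no dimension assumption is made on either space.

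Next we compute the optimal fair regret. Let $\mathcal X$ and $\mathcal Y$ be unit cubes with the sup norm and Lebesgue measure, and let $d:=d_x+d_y$. Fix $\Gamma$, the noise law, and $\mu\in\mathrm{Lip}(L)$ with $L<1/3$. Define

$$R^*(T):=\sup_{x_1,\dots,x_T}\ \inf_{\mathcal A}\ \mathrm E[\mathrm{Reg}_{\mathcal A}(T)],$$

where $\mathcal A$ ranges over the learners that are $(\Gamma,1/T)$-fair on $\mathrm{Lip}(1)$. The learner may depend on $\mu$. For dyadic $r\le1$, put

$$\alpha_r(x):=\nu\{y:\Delta(x,y)\le r\},\qquad \beta_r(x):=\nu\{y:r/10<\Delta(x,y)\le r\},$$

$$\Psi_r(T):=\sup\sum_k\beta_r(x^k)\min\Big\{\frac{T_k}{\alpha_r(x^k)},\ \frac{\Lambda}{r^{2+d_y}}\Big\}.$$

The supremum is over contexts $x^k$ with pairwise distances at least $r$ and integers $T_k\ge0$ with sum at most $T$. The next two results are proved in Appendix B.

**Theorem 3.** For constants $c,C>0$ that do not depend on $T\ge 8$ or on $\mu\in\mathrm{Lip}(L)$,

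$$c\max_r\,r\Psi_r(T)-1\le R^*(T)\le C\sum_rr\Psi_r(T)+1.$$

Since $\Psi_r(T)\le T$, this determines $R^*(T)$ up to a factor $\log T$ and an additive $O(\log T)$.

**Corollary 2.**

(i) If $d_p<d$, then

$$\limsup_{T\to\infty}\frac{\log R^*(T)}{\log T}=\frac{1+d_p}{2+d_p}.$$

If also $N_r=\Theta(r^{-d_p})$, then $R^*(T)=\Theta\big(T^{\frac{1+d_p}{2+d_p}}(\log T)^{\frac1{2+d_p}}\big)$.

(ii) Suppose that $\alpha_r(x)=\Theta(1)$ and $\beta_r(x)=\Theta(r^\gamma)$ as $r\to0$, uniformly in $x$, for some $\gamma\in(0,1]$. Then $R^*(T)=\Theta\big(T(\log T/T)^{\frac{1+\gamma}{2+d}}\big)$.

**Example 1.** Take one context, $d\ge2$, and $\mu^i(y)=-c\|y-a_i\|_2$ for two distinct interior points $a_1,a_2$ and a small $c>0$. Each objective has zooming dimension zero, so the zooming algorithm [2] run on the first objective has Pareto regret $O(\sqrt{T\log T})$. The maximum in Definition 1 is attained on the segment $[a_1,a_2]$, and

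$$\Delta(y)=\tfrac c2\big(\|y-a_1\|_2+\|y-a_2\|_2-\|a_1-a_2\|_2\big).$$

For small $r$, the set $\{\Delta\le r\}$ is an ellipsoid with one axis of order 1 and $d-1$ axes of order $\sqrt r$. Hence $N_r=\Theta(r^{-(d+1)/2})$, and the optimal fair regret is $\tilde\Theta(T^{(d+3)/(d+5)})$.

**Example 2.** Take the mean rewards simulated in [1], scaled into $\mathrm{Lip}(1/4)$, with Gaussian noise. Here $d=d_p=2$. The front is an interval of length $1/5$, and the gap grows linearly near it. Corollary 2(ii) with $\gamma=1$ gives $R^*(T)=\Theta(\sqrt{T\log T})$.

Our last result, proved in Appendix C, shows that the dependence of Theorem 2 on $\Gamma$, $\kappa$, $T$ and $\delta$ cannot be improved. Neither can the threshold in $K>3L$. Say that $\mathcal A$ *loses a factor $f$ to* $\mathcal A'$ if $\mathrm E[\mathrm{Reg}_{\mathcal A}(T)]\ge f\,(1+\mathrm E[\mathrm{Reg}_{\mathcal A'}(T)])$.

**Theorem 4.** Let there be two objectives with independent standard Gaussian noise, and let fairness refer to $\mathrm{Lip}(1)$. In each case below there are arbitrarily large horizons $T$, with suitable spaces and context sequences, for which the statement holds for every $(1,\delta)$-fair learner $\mathcal A$. The constant $c>0$ is absolute.

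- (i) Let $\Gamma\ge1$. On two equally weighted arms, $\mathcal A$ loses a factor $c\Gamma$ to a $(\Gamma,0)$-fair learner on some $\mu\in\mathrm{Lip}(1/4)$.
- (ii) Let $\kappa\ge1$ be an integer and $\delta\in[1/T,1/8]$. On a space with $\Xi\equiv\kappa$, $\mathcal A$ loses a factor $c\kappa\log T/\log(1/\delta)$ to a $(1,\delta)$-fair learner on some $\mu\in\mathrm{Lip}(1/4)$.
- (iii) Let $L>1/3$ and $\delta=1/T$. On a space where $\Xi(240)$ is bounded by an absolute constant, $\mathcal A$ loses a factor $T^{1/5}$ to a $(1,\delta)$-fair learner on some $\mu\in\mathrm{Lip}(L)$.

## 7 CONCLUSION

We showed that a single algorithm is exactly fair to the unknown Pareto front and matches every fair learner on each instance and each context sequence, under the conditions of Theorem 2. Exact fairness in every round therefore costs only a constant factor more than approximate fairness in total. Our results assume a product distance on context-arm pairs, and the lower bounds assume a Gaussian noise component. We did not optimize the numerical constants or the dependence on $\sigma$, $\theta$ and the dimension. Arm sets that change with the context remain open.

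## APPENDIX

### APPENDIX A - PROOF OF LEMMA 1

For any set $B$ of arms, any fixed set of rounds and any $\lambda\in\mathbb R$, the process

$$\exp\sum_s\big(\lambda\mathbf 1\{y_s\in B\}-(e^\lambda-1)\pi_s(B)\big)\tag{4}$$

is a supermartingale. Fix $t$ and $j$. The set $I_j(t)$ is deterministic. The partition $\mathcal B_j$ may be very large, so we count each cell only once it becomes relevant.

For (a), let $\tau_B$ be the first round of $I_j(t)$ at which the running sum of $\pi_s(B)$ reaches 1. If (a) fails, then the rounds of $I_j(t)$ from $\tau_B$ on give $B$ total probability at least $3n_j-1$, and at most $n_j-1$ of them hit $B$. Condition on the past just before $y_{\tau_B}$ is drawn. By (4) with $\lambda=-1$, failure has conditional probability at most

$$\exp\big(n_j-1-(1-e^{-1})(3n_j-1)\big)\le e^{-\Lambda}.$$

In any run, $\tau_B$ exists for at most $T$ cells. So (a) fails for some cell with probability at most $Te^{-\Lambda}$.

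For (b), condition on the past up to the first draw of an arm of $B$ in $I_j(t)$, before its reward is seen. The Chernoff bound for sub-Gaussian martingales bounds the conditional failure probability by $2d_re^{-n_jr_j^2/2}=2d_re^{-\Lambda}$. At most $T$ cells are ever drawn.

A union bound over $t$ and $j$ gives $\Pr(G^c)\le3d_rT^3e^{-\Lambda}\le\delta/T$. ∎

### APPENDIX B - PROOFS OF THEOREM 3 AND COROLLARY 2

*Proof of Theorem 3.* By Corollary 1(i), it suffices to bound the regret of FPZ on its worst context sequence. Put $h_r:=\Lambda r^{-2-d_y}$ and work on $G$.

For the upper bound, fix a dyadic $r$ and consider the rounds in which $S_t$ contains an arm with gap in $(r/2,r]$. By Lemma 2, they have $r_{j_t}>r/20$, so $S_t$ contains all arms with gap at most $r/10$. Therefore

$$\pi_t\{y:r/2<\Delta(x_t,y)\le r\}\le\beta_r(x_t)\min\{1/\alpha_r(x_t),\,w_t\}.$$

Partition $\mathcal X$ into cubes of side $r$, and let $T_k$ of these rounds fall in cube $k$. By Lemma 3 with $r_j=r/32$, their total exposure is at most $Ch_r$. We also have

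$$\min\{1/\alpha,w_t\}\le\min\{T_k/\alpha,h_r\}\,(1/T_k+w_t/h_r).$$

So their total probability is at most $(1+C)\beta_r(x^k)\min\{T_k/\alpha_r(x^k),h_r\}$ for some $x^k$ in the cube. The cubes split into $2^{d_x}$ classes, in each of which the distances are at least $r$. Hence gaps in $(r/2,r]$ contribute $O(r\Psi_r(T))$ to the regret.

For the lower bound, take $x^k$ and $T_k$ as in the definition of $\Psi_r$. The $r$-ball around an arm with gap zero shows that $\alpha_r\ge r^{d_y}$, so $h_r\alpha_r\ge1$. Present each $x^k$ exactly $\min\{T_k,\lfloor h_r\alpha_r(x^k)\rfloor\}$ times, and then present arbitrary contexts.

Let $r_j=r/2$. We claim that all rounds in the first part have level below $j$. If this holds before round $t$, then Lemma 2 gives $w_s\le1/\alpha_r(x_s)$ for $s<t$. For $j'\ge j$, the set $I_{j'}(t)$ contains only rounds with context $x_t$. So $e_{j'}(t)\le h_r<3n_{j'}/v_{j'}$, which proves the claim.

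In these rounds $S_t$ contains all arms with gap at most $r$. The gap therefore exceeds $r/10$ with probability at least $\beta_r(x_t)/\alpha_r(x_t)$. Summing over the rounds gives the bound. ∎

*Proof of Corollary 2.* (i) The upper bounds follow from Theorem 1 with $\bar r=(\Lambda/T)^{1/(2+d_p)}$.

Let $m(r)$ be the volume of $\{\Delta\le r\}$ in $\mathcal P$, and let $m'(r):=m(r)-m(r/10)$. Comparing packings with volumes and using (1) gives

$$c\,m(12r)\le r^dN_r\le C\,m(13r).$$

In each context cube of side $r$, pick a point at which $\beta_r$ is at least its average over the cube. Keep the best of the $2^{d_x}$ classes. The resulting contexts satisfy

$$\sum_k\beta_r(x^k)\ge cr^{-d_x}m'(r),\qquad \sum_k\alpha_r(x^k)\le Cr^{-d_x}m(2r).$$

Theorem 3 with $T_k=\lceil h_r\alpha_r(x^k)\rceil$ now gives

$$R^*(T)\ge c\Lambda r^{-1-d}m'(r)-1\quad\text{whenever}\quad T\ge C\Lambda N_r/r^2.\tag{5}$$

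Since $d_p<d$, we have $m(r)\to0$. So $m(r)$ is at most the sum of $m'(r')$ over the dyadic $r'<2r$. Fix $\eta\in(0,1)$. There are arbitrarily small dyadic $r$ with $m'(r)\ge r^{d-d_p+\eta}$, since otherwise $N_r=O(r^{-d_p+\eta})$. For these $r$, (5) with $T=\lceil r^{-2-d_p-\eta}\rceil$ gives $R^*(T)\ge cr^{-1-d_p+\eta}-1$. Letting $\eta\to0$ gives the exponent.

If $N_r=\Theta(r^{-d_p})$, then $m(r)=\Theta(r^{d-d_p})$. So there is a fixed $k$ with $m(2^{-k}r)\le m(r)/2$ for all small $r$. Hence, among any $k$ consecutive small dyadic scales, one has $m'(r)\ge cr^{d-d_p}$. Apply (5) at such a scale of order $(\Lambda/T)^{1/(2+d_p)}$, with a large enough constant.

(ii) There are $O(r^{-d_x})$ contexts $x^k$, so $\Psi_r(T)\le Cr^\gamma\min\{T,\Lambda r^{-2-d}\}$. For $r$ of order $(\Lambda/T)^{1/(2+d)}$, spreading the rounds evenly over a grid attains this order. The bounds on $r\Psi_r(T)$ decay geometrically on both sides of this scale. Theorem 3 gives the claim. ∎

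### APPENDIX C - PROOF OF THEOREM 4

In all three cases, distinct arms are at distance 1. We use the fact that the total variation distance is at most the square root of the $\chi^2$ divergence.

**(i)** Take one context and two arms with means $0$ and $\pm T^{-1/2}\mathbf 1$. The Kullback–Leibler divergence between the two laws of the run is at most 4. By the standard two-point bound, every learner has regret at least $c\sqrt T$ for one of the signs. Consider the learner that always plays the better arm of that instance with probability $\Gamma/(\Gamma+1)$. It is $\Gamma$-fair on every instance, and on that instance its regret is $\sqrt T/(\Gamma+1)$. Take $T$ large.

**(ii)** Take one context and arms $0,\dots,N$, where $N$ is large. Arm 0 has mass $\kappa/(N+\kappa)$, and every other arm has mass $1/(N+\kappa)$. Let $T:=N(N+\kappa)$ and $g^2:=\log N/(48N)$. For $I\subseteq\{1,\dots,N\}$, define $\mu_I$ by giving mean $(0,0)$ to arm 0, mean $(g,1/4)$ to the arms in $I$, and mean $(-g,1/4)$ to the rest. If $I\ne\emptyset$, arm 0 has gap $g$ and all other arms have gap zero.

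*The learner $\mathcal A$.* Let $F$ be the event that $\Pi=T\nu$ and that each of the arms $1,\dots,N$ is pulled at most $3N$ times. Under $\mu_\emptyset$ all arms are Pareto optimal. So fairness and (4) with $\lambda=1$ give $P_\emptyset(F)\ge7/8-Ne^{-N}$.

The event $F$ depends on arms $1,\dots,N$ only through their first $3N$ rewards. Let $I$ and $I'$ be independent uniform subsets of size $\kappa$. On these rewards, the $\chi^2$ divergence of the mixture of the $P_I$ from $P_\emptyset$ is

$$\mathrm E\big[e^{12Ng^2|I\cap I'|}\big]-1\le\sum_{k\ge1}(\kappa^2/N)^kN^{k/4}\to0.$$

So some $I$ has $P_I(F)\ge1/2$. On $\mu_I$, the regret of $\mathcal A$ is at least $g\kappa N/2=\kappa\log N/(96g)$.

*A competitor for this $I$.* It plays in cycles. Each cycle pulls arm 0 $\kappa$ times and every other arm once. After $k$ cycles, let $Y_k$ be the total first-objective reward of the arms in $I$, minus that of arm 0, minus $k\kappa g/2$. Let $k_0:=\lceil C\log T\rceil$ for a large constant $C$. The competitor drops arm 0 after the first cycle $k\ge k_0$ at which both of the following hold.

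1. On the first $k_0$ rewards of each arm, every arm in $I$ beats arm 0 by at least $1/8$ on average in the second objective.
2. $Y_k\ge(2/g)\log(2/\delta)$.

From then on it plays uniformly on the other arms.

On any instance, its run is 1-fair unless it drops arm 0 while arm 0 is Pareto optimal. Suppose that arm 0 is Pareto optimal. If some arm in $I$ is no better than arm 0 in the second objective, then condition 1 has probability at most $\delta/2$. Otherwise all arms in $I$ are worse than arm 0 in the first objective. Then $e^{gY_k/2}$ is a supermartingale, and condition 2 ever holds with probability at most $\delta/2$. So the competitor is $(1,\delta)$-fair.

Under $\mu_I$, condition 1 fails with probability at most $1/T$, and $Y_k\sim N(k\kappa g/2,\,2k\kappa)$. For $k\ge8\log(2/\delta)/(\kappa g^2)$, condition 2 fails with probability at most $e^{-k\kappa g^2/64}$. The expected number of cycles is therefore $O(k_0+\log(1/\delta)/(\kappa g^2))$. Each cycle costs $\kappa g$, and $\kappa gk_0\to0$. So the regret is $O(\log(1/\delta)/g)$, which proves (ii).

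**(iii)** For large $n$, let $u:=1/n$, $\eta:=1/(2n^2)$ and $k:=\lceil n^{10/3}\rceil$. The contexts are a point $o$ and two segments $\{(i,l):1\le l\le n\}$, $i=1,2$. The distance within a segment is $3u|l-l'|/n$. Every point of a segment is at distance $3u$ from $o$ and $6u$ from every point of the other segment. There are two arms $y,y'$ of equal mass. Since $\mathcal X$ is a union of three subsets of lines, $\Xi(240)$ is bounded by an absolute constant.

For $s\in\{-1,0,1\}^{2n}$, define $\mu_s$ as follows.

| Context | Arm $y$ | Arm $y'$ |
|---|---|---|
| $o$ | $(0,0)$ | $(2u,2u)$ |
| $(1,l)$ | $(-u+\eta s_{1l},\ u)$ | $(u,u)$ |
| $(2,l)$ | $(u,\ -u+\eta s_{2l})$ | $(u,u)$ |

These instances lie in $\mathrm{Lip}(1/3+1/(6n))\subseteq\mathrm{Lip}(L)$. The only positive gap is $\Delta(o,y)=2u$. Present each point of the segments $2k$ times, and then present $o$ for $4kn$ rounds. Thus $T=8kn$.

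*The learner $\mathcal A$.* Let $F$ be the event that $y$ is pulled at $o$ at most $n^2$ times. Raising $\mu_0(o,y)$ to $(2u,2u)$ gives an instance in $\mathrm{Lip}(1)$ in which both arms are Pareto optimal at $o$. On that instance, fairness and (4) give $P'(F)\to0$. The Cauchy–Schwarz argument of Lemma 5 then gives $P_0(F)^2\le e^8P'(F)\to0$.

Now draw $s$ uniformly from $\{-1,1\}^{2n}$, and reveal all $2k$ potential rewards of $y$ at each point of the segments. The $\chi^2$ divergence of this mixture from $P_0$ is at most

$$\cosh(2k\eta^2)^{2n}-1\le e^{4nk^2\eta^4}-1\to0.$$

Hence some $s$ with at least $n/3$ negative signs on each segment has $P_s(F)\le1/2$. On $\mu_s$, the regret of $\mathcal A$ is at least $n$.

*A competitor for this $s$.* It alternates the two arms on the segments and then plays $y'$ at $o$ for $2kn$ rounds. It computes four averages: both objectives of $y'$ at $o$ and, for $i=1,2$, objective $i$ of $y$ over the points $(i,l)$ with $s_{il}=-1$. If all four are within $\eta/5$ of their means under $\mu_s$, it keeps playing $y'$. Otherwise it plays $y$ in the remaining $2kn$ rounds, which balances all counts.

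On any instance, all four averages are within $\eta/5$ of their true means except with probability $e^{-\Omega(n^{1/3})}\le1/T$. Suppose that they are, and that the test passes on an instance $\tilde\mu\in\mathrm{Lip}(1)$. Then, for both $i$,

$$\tilde\mu^i(o,y)\le(-u-\eta+2\eta/5)+3u<2u-2\eta/5\le\tilde\mu^i(o,y').$$

So $y$ is dominated at $o$, and the run is 1-fair. The competitor is therefore $(1,1/T)$-fair, and its regret on $\mu_s$ is at most 1. Since $n\ge2T^{1/5}$ for large $n$, (iii) follows. ∎

### APPENDIX D - PROOF OF PROPOSITION 1

We recall PCZ from [1]. A ball $B$ of radius $r(B)$ that has been chosen $N_B$ times has pre-index $\hat\mu^i_B+u_B+r(B)$. Here $u_B=\sqrt{2A/N_B}$ and $A=1+2\log(2\sqrt2d_rT^{3/2}/\delta)$. Its index $g^i_B$ is $r(B)$ plus the minimum, over all balls $B'$, of the pre-index of $B'$ plus the distance between the two centers. A ball is relevant if it contains an arm that no smaller ball covers. PCZ draws uniformly from these arms of the relevant balls with undominated index. A ball chosen when $u_B\le r(B)$ creates a child of half the radius at the chosen arm.

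Take arms $0,\dots,N$ at mutual distance 1, with $N>\Gamma$, and let $a:=1/100$. Arm 0 has mean $(a,-a)$ and the others have mean $(-a,a)$, so all arms are Pareto optimal. The noise is $Z_t\mathbf 1$ with $Z_t$ standard Gaussian. Every ball except the initial one consists of a single arm.

By a union bound over balls and sample sizes, with probability at least $1-\delta$ the average noise in every ball is always at most $u_B$ in absolute value. On this event the following hold.

- Every index is at least $r(B)-a$.
- If $B=\{y\}$ and $r(B)\le1/4$, the pre-index of its parent gives $g^i_B\le\mu^i(y)+7r(B)$.
- If $B=\{y\}$ and $r(B)\le1/16$, the minimum is attained at a single-arm ball at $y$, because all other terms are at least $1-a$. So $g_B=\mu(y)+s_B\mathbf 1$ with $0<s_B\le7r(B)$.

For different arms, the numbers $s_B$ involve disjoint sets of Gaussian variables, so they are almost surely distinct.

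A single-arm ball stops being relevant once it has a child, and the initial ball has at most $N+1$ children. So balls of radius above $10^{-3}$ are chosen in only $O(N\log T)$ rounds. Consider any other round. All relevant balls have radius at most $1/16$, since a larger one would dominate the chosen ball. The indices of arms $1,\dots,N$ are then totally ordered, and at most one of them is undominated. Arm 0 is also undominated: either it was chosen, or the best of the other arms has $s_B\le0.007<2a$. Hence $\pi_t(\{0\})\ge1/2$.

Thus arm 0 receives total probability at least $T/2-o(T)$, while some other Pareto optimal arm receives at most $T/(2N)+o(T)$. Since $N>\Gamma$, the run is not $\Gamma$-fair for large $T$. ∎
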